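# Self-sustained oscillation and the waiting time in rapid modal boundary stabilization of the Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Zhang stabilize the viscous Burgers equation globally, at any rate $\delta$, by leaving it uncontrolled for a while and then switching on a linear pole-placement feedback. We show that the wait cannot be dropped. We take their feedback with the least admissible number of modes and arbitrary real poles below $-2\delta$. For large $\delta$, the closed loop has a nonconstant periodic solution. As $\delta\to\infty$, its profile tends to the logarithmic derivative of a theta function, and its period tends to $0.16664\ldots$, a number given by a zero of the Eisenstein series $E_2$. Every nonzero initial state oscillates forever if the waiting time lies between $T_0$ and $c\sqrt\delta$, where $T_0$ and $c$ depend on the state. When the poles are $O(\delta)$, the waiting time needed to serve all initial states has order $\sqrt\delta$, and we determine it asymptotically within a factor of two.

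## 1. Introduction

### 1.1. Motivation

A standard way to stabilize a nonlinear parabolic equation at a prescribed rate is to move finitely many eigenvalues of its linearization. Following Coron and Trélat [3], Xiao and Zhang [17] did this with a dynamic boundary feedback and obtained local decay at any rate $\delta$. For the Burgers equation they also proved a global result: the control is kept at zero until dissipation has made the state small, and only then is the feedback switched on.

The quantitative theory gives sufficient conditions for convergence. Stabilization costs of size $e^{C\sqrt\delta}$ are known for the heat equation [2, 15]. For the modal feedback, Xiang, Xiao and Zhang [16] showed that a ball of radius $e^{-C\sqrt\delta\log\delta}$ is attracted to zero in the Allen–Cahn equation. Such estimates say nothing about larger states. One might expect those to converge too, since the uncontrolled Burgers equation is globally exponentially stable. Moreover, linear feedback is known to work globally for some reaction–diffusion equations with at most one unstable mode [11].

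There are also reasons for doubt. In finite dimensions, high gain can shrink a basin of attraction [14], and saturation can defeat linear feedback [4, 13]. The boundary control of the Burgers equation has limited authority, as Guerrero and Imanuvilov [5] showed by the Cole–Hopf transformation. Heat equations controlled by a relay with hysteresis have periodic solutions [6]. The feedback of [17], however, is linear and contains neither a saturation nor a relay.

This paper asks what that feedback does when it is switched on too early. We show that it turns the Burgers equation into an oscillator, and we find how long one must wait to avoid this. We know of no earlier result on either question.

### 1.2. Main result

We study

$$
\begin{cases}
\partial_ty-\partial_{xx}y+y\,\partial_xy=0,& t>0,\ x\in(0,1),\\
y(t,0)=u(t),\quad y(t,1)=0,& t>0,\\
y(0,\cdot)=y_0,
\end{cases}\tag{1.1}
$$

with the control of [17], switched on at time $T\ge0$:

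$$
u(t)=\int_{\min\{T,t\}}^te^{k(t-r)}\mathcal K(y(r))\,dr.\tag{1.2}
$$

Let $\lambda_n=\pi^2n^2$, $\delta\ge2\pi^2$ and $N=\lfloor\sqrt{2\delta}/\pi\rfloor$, so that $\lambda_N\le2\delta<\lambda_{N+1}$. Let $\mathcal K(y)$ be a linear combination of the first $N$ sine coefficients of $y$. For the linearized equation with $\dot u=ku+\mathcal K(y)$, these coefficients and $u$ solve a closed system of $N+1$ ordinary differential equations. We call $(k,\mathcal K)$ a **$\delta$-feedback** if the eigenvalues $-\mu_0,\dots,-\mu_N$ of this system are real and less than $-2\delta$. This is the design of [17] with the least admissible $N$. Put

$$
a=\sum_{j=0}^N\mu_j-\sum_{n=1}^N\lambda_n,\qquad \gamma=\frac{\mu_0\cdots\mu_N}{a\,\lambda_1\cdots\lambda_N}.
$$

With $\omega_n=(n+\frac12)\pi$, define

$$
Y(t,x)=-2\partial_x\log\sum_{n\ge0}\omega_ne^{-\omega_n^2t}\sin(\omega_nx),\qquad
E(t)=1-24\sum_{n\ge1}\frac{n}{e^{2\pi^2nt}-1}.
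$$

The function $E$ has positive derivative and increases from $-\infty$ to $1$. Its zero is denoted by $T_*$. Since $E(t)=E_2(i\pi t)$, and the Eisenstein series $E_2$ vanishes at $0.52352\ldots i$ (see [9] on its zeros), we have $T_*=0.16664\ldots$

For $0<\eta\le\frac1{20}$, we call a solution **$\eta$-locked** if there are times $t_1<t_2<\cdots$ such that, for every $j\ge1$, we have $|t_{j+1}-t_j-T_*|\le\eta$ and

$$
|y(t_j+t,x)-Y(t,x)|+\Big|\frac{u(t_j+t)}\gamma-\frac{\pi^2}2E(t)\Big|\le\eta,\qquad\forall t\in[\eta,T_*-\eta],\ x\in[\eta,1].
$$

For small $\eta$, such a solution does not tend to zero in $L^2(0,1)$.

**Theorem 1.1.** *For each $\eta\in(0,\frac1{20}]$ there is $\delta_\eta$ with the following property. For every $\delta\ge\delta_\eta$ and every $\delta$-feedback, there is $y_0\in H_0^1(0,1)$ such that the solution of (1.1)–(1.2) with $T=0$ is periodic and $\eta$-locked. Its least period differs from $T_*$ by at most $\eta$.*

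**Theorem 1.2.** *Let $y_0\in L^2(0,1)\setminus\{0\}$ and $\eta\in(0,\frac1{20}]$. There are $c=c(y_0)>0$, $T_0=T_0(y_0,\eta)$ and $\delta_0=\delta_0(y_0,\eta)$ such that, for every $\delta$-feedback with $\delta\ge\delta_0$, the solution of (1.1)–(1.2) is $\eta$-locked in each of the following cases:*

*(i) $T_0\le T\le c\sqrt\delta$;*

*(ii) $y_0\le0$ and $T_0\le T\le\pi^{-2}(\log\gamma-3\log a)$.*

*In the other direction, there is an absolute constant $C$ such that, for every $\delta$-feedback and every $y_0\in L^2(0,1)$:*

*(iii) if $T\ge2\pi^{-2}\log\gamma+C\log a$, then $\|y(t)\|_{H^1(0,1)}\le e^{-\delta(t-T)}$ for all $t\ge T$.*

**Remark 1.3.** Let $T_c$ be the infimum of the times $T'$ such that $y(t)\to0$ for all $y_0$ and all $T\ge T'$. Suppose that $\mu_j\le\Lambda\delta$ with $\Lambda$ fixed. Then $\log a=O(\log\delta)$, and $\log\gamma$ has exact order $\sqrt\delta$ by Stirling's formula. Hence, as $\delta\to\infty$,

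$$
(1-o(1))\frac{\log\gamma}{\pi^2}\le T_c\le(2+o(1))\frac{\log\gamma}{\pi^2}.
$$

By (ii) and Lemma 4.1 below, the largest ball of $H_0^1(0,1)$ about zero that is attracted to zero without waiting has radius between $e^{-C\sqrt\delta}$ and $e^{-c\sqrt\delta}$, with $C$ depending on $\Lambda$.

**Remark 1.4.** The mechanism is as follows. For large $\delta$, the feedback reacts with very high gain to the slope of $y$ at the uncontrolled end. A large positive $u$ floods the interval almost at once. A large negative $u$ drains it only at a bounded speed, along the profile $Y$. After time $T_*$ the slope changes sign, and the next flood begins.

**Remark 1.5.** We do not prove that the periodic solution is unique or asymptotically stable, and we do not close the factor two in Remark 1.3. Other linear feedback designs, and the Allen–Cahn example of [17], are not treated.

Section 2 collects facts on the heat kernel and the Cole–Hopf transformation. Theorem 1.1 is proved in Section 3, and Theorem 1.2 in Section 4. Two proofs are deferred to the Appendix.

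## 2. Preliminaries

### 2.1. Notation

We move the control to the right end by setting $v(t,x)=y(t,1-x)$. Then

$$
v_t=v_{xx}+vv_x,\qquad v(t,0)=0,\qquad v(t,1)=u(t).\tag{2.1}
$$

The state space is $X=\{f\in H^1(0,1):f(0)=0\}$, with norm $\|f\|_X=\|f'\|_{L^2}$. We write

$$
d=1-x,\qquad\chi=\cos\frac{\pi x}2,\qquad v_-=\frac{2\chi'}\chi=-\pi\tan\frac{\pi x}2,
$$

so that $d\le\chi\le\pi d/2$.

Unless stated otherwise, limits are taken along an arbitrary sequence of $\delta$-feedbacks with $\delta\to\infty$, whose index is suppressed. The positive constants $c,C$ do not depend on that index.

### 2.2. The heat kernel

Let $S(t)$ be the heat semigroup on $(0,1)$ with a Neumann condition at $0$ and a Dirichlet condition at $1$. Let $S(t,x,\xi)$ be its kernel, and put

$$
\Theta(t,x)=-\partial_\xi S(t,x,1)=2\sum_{n\ge0}\omega_ne^{-\omega_n^2t}\sin(\omega_nd)=\sum_{j\in\mathbb Z}(-1)^j\frac{d+2j}{\sqrt{4\pi t^3}}e^{-\frac{(d+2j)^2}{4t}}.
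$$

We have $S(t)\Theta(r)=\Theta(t+r)$ and $S(t)\chi=e^{-\pi^2t/4}\chi$. For $0\le x<1$,

$$
0<\Theta(t,x)\le Cd^{-2}e^{-d^2/(5t)},\qquad\int_0^\infty\Theta(t,x)\,dt=1.\tag{2.2}
$$

Extended by zero to $t\le0$, the function $\Theta$ is smooth on $\mathbb R\times[0,1)$.

If $g$ is smooth and even on $[-1,1]$, then $S(t)g$ is smooth on $[0,1]\times[0,\frac12]$ and depends continuously on $g$ in the $C^\infty$ topologies. Integration by parts gives

$$
\partial_tS(t)g=S(t)g''-g(1)\Theta(t).\tag{2.3}
$$

Set $V=2\Theta_x/\Theta$, so that $V(t,x)=Y(t,1-x)$. Since $\Theta(t,\cdot)$ has a simple zero at $1$, we have $V(t,x)\to-\infty$ as $x\to1$. Jacobi's identity [7, Theorem 357] states that

$$
\sum_{n\ge0}(-1)^n(2n+1)q^{n(n+1)/2}=\prod_{n\ge1}(1-q^n)^3,\qquad |q|<1.
$$

It yields $\Theta(t,0)=\pi e^{-\pi^2t/4}\prod_{n\ge1}(1-e^{-2\pi^2nt})^3$, and therefore

$$
V_x(t,0)=2\partial_t\log\Theta(t,0)=-\frac{\pi^2}2E(t).\tag{2.4}
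$$

### 2.3. The Cole–Hopf transformation

For $f$ continuous and bounded above on $[0,1)$, define

$$
\phi_f(x)=\exp\Big(\frac12\int_0^xf\Big),\qquad D_tf=2\partial_x\log S(t)\phi_f.
$$

One may think of $D_t$ as the flow of (2.1) with $u=-\infty$.

Let $v$ solve (2.1) with $v(0)\in X$ and a $C^1$ control. The positive function

$$
\phi(t,x)=\phi_{v(t)}(x)\exp\Big(\frac12\int_0^tv_x(r,0)\,dr\Big)
$$

satisfies $\phi_t=\phi_{xx}$, $\phi_x(t,0)=0$ and $v=2\phi_x/\phi$. We put

$$
b(t)=\phi(t,1),\qquad B(t)=\int_0^tb,\qquad\underline\phi(t)=S(t)\phi(0),\qquad\underline v(t)=D_tv(0).
$$

Then $\phi_x(t,1)=ub/2$, and

$$
\phi(t)=\underline\phi(t)+\int_0^t\Theta(t-r)b(r)\,dr,\qquad\frac{\mathrm d}{\mathrm dt}\int_0^1\phi\,dx=\frac{ub}2.\tag{2.5}
$$

**Lemma 2.1.** *(i) The map $D_t$ preserves order, $D_tv_-=v_-$, and $D_tf\le V(t)$. Moreover, $V\ge v_-$, and $V$ is nonincreasing in $t$.*

*(ii) For every control, $v(t)\ge\underline v(t)$. In particular, $D_tf\le\max f$ for $f\in X$.*

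*Proof.* (i) By the Karlin–McGregor theorem [12], applied to Brownian motion reflected at $0$ and killed at $1$,

$$
S(t,x,\xi)S(t,x',\xi')\ge S(t,x,\xi')S(t,x',\xi)\qquad\text{for }x<x',\ \xi<\xi'.
$$

Thus $2\partial_x\log S(t,x,\xi)$ is nondecreasing in $\xi$. Its limit as $\xi\to1$ is $V(t,x)$, and $D_tf(x)$ is its average with weight $S(t,x,\xi)\phi_f(\xi)\,d\xi$. Hence $D_tf\le V(t)$.

If $f\le g$, then $\phi_g/\phi_f$ is nondecreasing, and Chebyshev's integral inequality gives $D_tf\le D_tg$. Finally, $\phi_{v_-}=\chi$ gives $v_-=D_tv_-\le V(t)$, and similarly $V(t+r)=D_tV(r)\le V(t)$.

(ii) By (2.5), $v(t,x)$ is a weighted average of $\underline v(t,x)$ and the numbers $V(t-r,x)$, $0<r<t$. All of these are at least $\underline v(t,x)$. For the last assertion, take $u\equiv f(1)$ and use the maximum principle. ∎

## 3. Proof of Theorem 1.1

We first compute the feedback and settle well-posedness. We then analyse a single flood, which we call a burst. The periodic solution is obtained as a fixed point of a return map.

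### 3.1. The feedback law

Consider the de la Vallée Poussin kernels

$$
W_n=\frac{4^n(n!)^2}{(2n)!}\chi^{2n},\qquad n\ge0.
$$

They are nonincreasing probability densities on $(0,1)$, and $W_n(0)\le2n+1$. Direct differentiation gives

$$
W_n''=\lambda_n(W_{n-1}-W_n),\qquad n\ge1.\tag{3.1}
$$

Define $P(z)=\prod_{j=0}^N(z+\mu_j)$, $Q(z)=\prod_{n=1}^N(z+\lambda_n)$, and

$$
H=\prod_{j=0}^N\big(1+\mu_j^{-1}\partial_x^2\big)W_N,\qquad G=-H',\qquad\sigma(f)=\int_0^1Gf,\qquad\sigma_0(f)=\int_0^{1/2}Gf.
$$

The next lemma is a closed form of Ackermann's pole-placement formula, which is also the starting point of [16].

**Lemma 3.1.** *The $\delta$-feedback with poles $-\mu_0,\dots,-\mu_N$ is*

$$
\dot u=-a\big(u+\gamma\sigma(v)\big),\tag{3.2}
$$

*and $H(1)=1/\gamma$.*

*Proof.* Let $W\in\operatorname{span}\{W_0,\dots,W_N\}$. Then $\int_0^1Wv_x$ is a combination of $u$ and the first $N$ sine coefficients of $v$. Along the linearized equation,

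$$
\frac{\mathrm d}{\mathrm dt}\int_0^1Wv_x=\int_0^1W''v_x+W(1)\dot u.
$$

By (3.1), $\partial_x^{2j}W_N(1)$ vanishes for $j<N$ and equals $Q(0)$ for $j=N$. Put $\zeta=\int_0^1W_Nv_x$. Then $\zeta^{(j)}=\int_0^1(\partial_x^{2j}W_N)v_x$ for $0\le j\le N$. These $N+1$ functionals are linearly independent, and

$$
P(\partial_t)\zeta=P(0)\int_0^1Hv_x+Q(0)\dot u.
$$

Since $P(0)/Q(0)=a\gamma$, the law

$$
\dot u=-a\gamma\int_0^1Hv_x=-a\gamma\big(H(1)u+\sigma(v)\big)
$$

gives the characteristic polynomial $P$. The coordinates $\zeta,\dots,\zeta^{(N)}$ put the system in companion form, so no other law does. Taking the trace in the sine coordinates, we get $a\gamma H(1)+\sum\lambda_n=\sum\mu_j$, that is, $\gamma H(1)=1$. ∎

**Lemma 3.2.** *The following hold for every $\delta$-feedback, with absolute constants.*

*(i) $H$ is a convex combination of $W_0,\dots,W_N$. In particular, $G\ge0$, $G(0)=G(1)=0$, $\int_0^1xG\le1$, $\int_0^1G\le2N+1$, $|H''|\le CN^3$ and $\gamma\ge1$.*

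*(ii) On $[\frac12,1]$ we have $H+|H''|\le Ce^{-N/10}$ and $G\le Ce^{-N/10}d$.*

*(iii) $\sigma_0(f)\to f'(0)$, uniformly on bounded subsets of $\{f\in C^2[0,\frac12]:f(0)=0\}$.*

*(iv) $a\ge\frac12\sum\mu_j\ge N^3$ and $\log\gamma=o(a/N)$. For large $N$, $\gamma\ge e^N$.*

*(v) $H''\le4a\gamma^{-1}\cosh(\sqrt{2a}\,d)$ on $[0,1]$.*

*Proof.* (i) The operator $1+\mu_j^{-1}\partial_x^2$ fixes $W_0$. For $1\le n\le N$, it sends $W_n$ to

$$
(1-\lambda_n/\mu_j)W_n+(\lambda_n/\mu_j)W_{n-1},\qquad\text{where }0<\lambda_n/\mu_j\le n^2/N^2.
$$

Hence $H=\sum p_nW_n$, where $(p_n)$ is the law after $N+1$ steps of a Markov chain started at $N$. At step $j$ the chain moves from $n$ to $n-1$ with probability $\lambda_n/\mu_j$, and otherwise stays put. The listed properties follow, with $1/\gamma=H(1)=p_0$.

(ii) The expectation of $2^{-\min\{n,\lfloor N/2\rfloor\}}$ grows by a factor of at most $5/4$ in one step. Thus

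$$
\sum p_n2^{-n}\le2^{-\lfloor N/2\rfloor}(5/4)^{N+1}\le2e^{-0.12N}.\tag{3.3}
$$

On $[\frac12,1]$ we have $W_n\le(2n+1)2^{-n}$. Now use (3.1) and $G(1)=0$.

(iii) By (3.3), $p_n\to0$ for each fixed $n$. The densities $W_n$ concentrate at $0$ as $n\to\infty$, so $\int_0^1xH\to0$. It remains to write $\sigma_0(f)=\int_0^{1/2}Hf'-H(\frac12)f(\frac12)$.

(iv) The first claim follows from $\sum\lambda_n\le\frac12(N+1)\lambda_N\le\frac12\sum\mu_j$. If $\bar\mu$ is the mean of the $\mu_j$, then

$$
\log\gamma\le(N+1)\log\bar\mu\le\sqrt{\bar\mu}\,\log\bar\mu,\qquad a/N\ge\bar\mu/2.
$$

Since $a\le(N+1)\max\mu_j$, we also have $\gamma\ge N^{2N}/\big((N+1)(N!)^2\big)\ge cN^{-2}e^{2N}$.

(v) Sum over the $n+1$ steps at which the chain stays put, and bound the probability of staying by one. This gives

$$
p_n\le\frac{\lambda_{n+1}\cdots\lambda_N}{P(0)}\Big(\sum\mu_j\Big)^{n+1}\le\frac{(2a)^{n+1}}{a\gamma\,\lambda_1\cdots\lambda_n}.
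$$

Also $W_n\le\lambda_1\cdots\lambda_n\,d^{2n}/(2n)!$, because $\chi\le\pi d/2$. Insert both bounds in $H''\le\sum_{n\ge1}p_n\lambda_nW_{n-1}$. ∎

### 3.2. Well-posedness

**Lemma 3.3.** *For each $\delta$-feedback, (2.1) and (3.2) define a global continuous semiflow $\Phi_t$ on $X$. If $F\subset X$ is bounded in $L^\infty$ and $0<t_1\le1$, then $\{\Phi_tf:f\in F,\ t_1\le t\le1\}$ is relatively compact in $X$.*

The proof is in the Appendix.

By Lemma 3.2(i)–(ii), $\sigma(v_-)\ge-C_0$ for an absolute constant $C_0>0$. Put

$$
U=C_0\gamma,\qquad U'=(2N+1)\gamma U,\qquad\mathcal B=\{f\in X:f\ge v_-,\ -U'\le f\le U\}.
$$

The set $\mathcal B$ is invariant. Indeed, Lemma 2.1 gives $v\ge v_-$, so $\dot u\le-a(u-U)$. Thus $u\le U$, and $v\le U$ by the maximum principle. Then $\dot u\ge-a(u+U')$, which gives $u\ge-U'$ and $v\ge-U'$.

We shall use (3.2) in the form

$$
u(t)=e^{-a(t-t')}u(t')-a\gamma\int_{t'}^te^{-a(t-r)}\sigma(v(r))\,dr.\tag{3.4}
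$$

For solutions in $\mathcal B$, Lemma 3.2(iv) shows that the first term is $o(1)$ whenever $t-t'\ge1/(2N)$.

### 3.3. Bursts

In this subsection we consider a sequence of closed-loop solutions such that, for a fixed $R$,

$$
v(0)\in\mathcal B,\qquad v(0)\le R,\qquad u(0)\le0.\tag{3.5}
$$

Then $\chi\le\phi(0)\le e^{R/2}$. Hence, for $0\le t\le1$,

$$
cd\le\underline\phi\le C,\qquad v_-\le\underline v\le R.\tag{3.6}
$$

We say that the sequence **bursts at** $s\in[0,T_*]$ if there are times $0\le s'\le s''$, both tending to $s$, such that $B(s')$ stays bounded and $B(s'')\to\infty$. The next lemma shows that a burst erases the past.

**Lemma 3.4.** *Suppose that the sequence bursts at $s$. Then $v(s+\cdot,\cdot)\to V$ in $C^\infty_{\rm loc}((0,T_*)\times[0,1))$. On each compact interval $J\subset(0,T_*)$, we have $u(s+t)/\gamma\to\frac{\pi^2}2E(t)$ uniformly, and $v(s+t,\cdot)\le2/t$ for large $N$.*

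*Proof.* **Step 1.** We show that $u\le-c_J\gamma$ on $s+J$ for large $N$.

For $t\in s+J$, write $\phi=\phi_1+\phi_2$, where $\phi_2=\int_{s'}^t\Theta(t-r)b(r)\,dr$. On $[0,\frac12]$ we have

$$
\phi_1\le C,\qquad|\partial_x\phi_1|\le Cx,\qquad\phi_2\ge c\big(B(s'')-B(s')\big)\to\infty.
$$

Since $V$ is nonincreasing in time, $2\partial_x\phi_2\ge V(t-s')\phi_2$. Therefore

$$
v(t)-V(t-s')\ge\frac{2\partial_x\phi_1-V(t-s')\phi_1}\phi\ge-o(1)\,x\qquad\text{on }[0,\tfrac12].
$$

On $[\frac12,1]$ we use $v\ge v_-$. Lemma 3.2 and (2.4) give

$$
\sigma(v(t))\ge-\frac{\pi^2}2E(t-s)-o(1),
$$

which is bounded below by a positive constant. Apply this on a slightly larger interval and use (3.4).

**Step 2.** We identify the limit of $v$.

Fix $t_1\in(s,s+T_*)$ and a small $\kappa>0$. By Step 1, $u\le-c_\kappa\gamma$ on $[s+\kappa,t_1]$. Comparison with an exact solution gives

$$
v(t,x)\le\frac{3/2-x}{t-s-\kappa},\qquad s+\kappa<t\le t_1.\tag{3.7}
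$$

Taking $\kappa\le\frac14\min J$ and $t_1\ge s+\max J$, we obtain $v(s+t)\le2/t$ on $J$.

At $t_2=s+2\kappa$, (3.7) and (2.5) give $\int_0^1\phi(t_2)\le C_\kappa\phi(t_2,0)\le C_\kappa(1+B(t_2))$. The second identity in (2.5) now yields

$$
B(t_1)-B(t_2)\le C_\kappa\gamma^{-1}(1+B(t_2)).
$$

Since $\kappa$ is arbitrary, the probability measures $b(r)\,dr/B(t_1)$ on $[0,t_1]$ converge weakly to the Dirac mass at $s$. Hence $\phi/B(t_1)\to\Theta(\cdot-s,\cdot)$ in $C^\infty_{\rm loc}((s,t_1)\times[0,1))$. This proves the convergence of $v$.

**Step 3.** Since $v_-\le v\le C_J$ on $s+J$, Lemma 3.2 gives $\sigma(v(s+t))\to V_x(t,0)$ locally uniformly. The convergence of $u/\gamma$ follows from (3.4) and (2.4). ∎

We next show that the control has little immediate effect on $\sigma(v)$ while $B$ is bounded. Write $\underline\sigma(t)=\sigma_0(\underline v(t))$.

**Lemma 3.5.** *For $0\le t\le1$,*

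$$
|\sigma(v(t))-\underline\sigma(t)|\le CN^3\int_0^te^{-\frac1{20(t-r)}}b(r)\,dr+Ce^{-N/10}(1+B(t)).\tag{3.8}
$$

*For $0\le t\le1/a$,*

$$
\sigma(v(t))\le\sigma(\underline v(t))+Ca\gamma^{-1}B(t)^{1/4}.\tag{3.9}
$$

*Proof.* Let $L=\log(\phi/\underline\phi)\ge0$. We use (2.2), (2.5), (3.6) and $\log(1+q)\le\min\{q,4q^{1/4}\}$. They give

$$
L\le C\int_0^te^{-\frac1{20(t-r)}}b(r)\,dr\ \text{ on }[0,\tfrac12],\qquad L\le CB(t)^{1/4}d^{-3/4}e^{-\frac{d^2}{20t}}\ \text{ on }[0,1).
$$

Since $v-\underline v=2L_x$ and $GL$ vanishes at both ends,

$$
\sigma(v)-\sigma(\underline v)=2\int_0^1H''L\,dx.
$$

Also $|\sigma(\underline v)-\sigma_0(\underline v)|\le Ce^{-N/10}$, because $|\underline v|\le C/d$. Now (3.8) follows from Lemma 3.2(i)–(ii). For (3.9), use Lemma 3.2(v) and $\cosh(\sqrt{2a}\,d)e^{-ad^2/20}\le e^{10}$. ∎

**Lemma 3.6.** *Suppose that $u\ge2M$ on $[t_1,t_1+\ell]\subset[0,1]$, where $M\ell\to\infty$. Then $B(t_1+\ell)\to\infty$.*

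*Proof.* Let $I(t)=\int_0^1\phi\cosh(Mx)\,dx$. Then $I(t_1)\ge c$, and on the given interval

$$
\dot I=M^2I+b\Big(\frac u2\cosh M-M\sinh M\Big)\ge M^2I.
$$

By (2.5) and the integral identity in (2.2),

$$
cM^{-2}\big(e^{M^2\ell}-1\big)\le\int_{t_1}^{t_1+\ell}I\,dt\le e^M\big(C+B(t_1+\ell)\big).
$$

The claim follows because $M\ge M\ell\to\infty$. ∎

From now on, $h=1/N$ and $\varepsilon=e^{-N/100}$.

**Lemma 3.7.** *Suppose that there are times $\hat s\ge0$, tending to $s\in[0,T_*]$, such that*

$$
\underline\sigma(t)\ge\varepsilon\ \text{ for }0\le t\le\hat s-h,\qquad\underline\sigma(t)\le-\varepsilon\ \text{ for }\hat s+h\le t\le\hat s+2h.
$$

*Then the sequence bursts at $s$.*

*Proof.* Put $s'=\max\{\hat s-h,0\}$ and $s''=\hat s+2h$.

**Step 1.** We show that $B(s')\le Ce^{-N/4}$.

We may assume that $s'>0$. By (3.8), $\sigma(v(0))>\varepsilon/2$. Let $[0,t']$ be the largest subinterval of $[0,s']$ starting at $0$ on which $\sigma(v)\ge\varepsilon/2$. On it,

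$$
u(t)\le-\tfrac12\gamma\varepsilon(1-e^{-at}).
$$

Thus $\phi_x(t,1)\le0$, and $b\le C$ by the maximum principle. By (2.5), $\int_0^{t'}|u|b\le C$. Moreover, $|u|\ge e^{N/2}$ for $e^{-N/4}\le t\le t'$. Hence $B(t')\le Ce^{-N/4}$.

Now (3.8) gives $\sigma(v(t'))\ge\varepsilon-o(\varepsilon)$. So $t'=s'$.

**Step 2.** We show that $B(s'')\to\infty$.

Otherwise $B(s'')$ is bounded along a subsequence. Since $s''-s'\le3h$, the right side of (3.8) is then at most

$$
CN^3\big(e^{-N/4}+e^{-N/60}\big)+Ce^{-N/10}=o(\varepsilon)\qquad\text{for }t\le s''.
$$

Thus $\sigma(v)\le-\varepsilon/2$ on $[\hat s+h,s'']$. By (3.4), $u\ge e^{N/2}$ on $[s''-h/2,s'']$. This contradicts Lemma 3.6. ∎

### 3.4. The periodic solution

Put $\tau=T_*/2$ and $R=\max\{2/\tau,\sup V(\tau)\}$. For $0<\rho\le\frac12$, define the closed convex set

$$
\mathcal U_\rho=\{f\in X:\ v_-\le f\le R,\ f(1)\le0,\ |f(x)-V(\tau,x)|\le\rho x\text{ on }[0,1-\rho]\}.
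$$

**Lemma 3.8.** *There are $\rho_0>0$ and a continuous function $\mathsf s:\mathcal U_{\rho_0}\to(0,T_*)$, both independent of the feedback, with the following properties.*

*(i) $\sup_{\mathcal U_\rho}|\mathsf s-\tau|\to0$ as $\rho\to0$.*

*(ii) A sequence of solutions with $v(0)\in\mathcal U_{\rho_0}\cap\mathcal B$ and $\mathsf s(v(0))\to s$ bursts at $s$.*

*Proof.* We first treat short times. Since $V_x(\tau,0)>0$, there are $\beta,x_0>0$ such that $f\ge\beta x$ on $[0,x_0]$ for all $f\in\mathcal U_\rho$ and all small $\rho$. Choose a smooth cutoff $0\le\vartheta\le1$, equal to $1$ near $0$ and supported in $[0,x_0)$. Put

$$
\psi=\vartheta\beta x+(1-\vartheta)v_-.
$$

Then $\psi\le f$, and $\phi_\psi$ has a smooth even extension to $[-1,1]$. Hence there is $\kappa\in(0,\tau)$ such that $\partial_xD_t\psi(0)\ge\beta/2$ on $[0,\kappa]$. By Lemmas 2.1 and 3.2, for large $N$,

$$
\sigma_0(D_tf)\ge\sigma_0(D_t\psi)\ge\beta/4,\qquad0\le t\le\kappa.\tag{3.10}
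$$

As $\rho\to0$, we have $\phi_f\to\phi_{V(\tau)}$ in $L^1$, uniformly for $f\in\mathcal U_\rho$. So $D_tf\to V(\tau+t)$ in $C^3([\kappa,1]\times[0,\frac12])$. Let $z_f(t)=\partial_xD_tf(0)$. By (2.4), we can choose $\rho_0$ such that, for all $f\in\mathcal U_{\rho_0}$,

$$
z_f(\kappa)\ge c,\qquad z_f(T_*)\le-c,\qquad\dot z_f\le-c\ \text{ on }[\kappa,1].
$$

Define $\mathsf s(f)$ as the zero of $z_f$ in $(\kappa,T_*)$. This function is continuous and satisfies (i).

For (ii), let $f=v(0)$. By Lemma 3.2(iii), $\underline\sigma-z_f\to0$ in $C^1[\kappa,1]$. Thus $\underline\sigma$ has slope at most $-c/2$ there, and it has a zero $\hat s\to s$. Since $\varepsilon=o(h)$ and (3.10) holds, Lemma 3.7 applies. ∎

Define

$$
\mathcal S=\mathcal U_{\rho_0}\cap\mathcal B,\qquad\Pi f=\Phi_{\mathsf s(f)+\tau}f.
$$

**Theorem 3.9.** *Let $\eta\in(0,\frac1{20}]$ and $\rho\in(0,\rho_0]$. If $\delta$ is large enough, then for every $\delta$-feedback, $\Pi$ maps $\mathcal S$ into $\mathcal U_\rho\cap\mathcal B\subset\mathcal S$, and every solution that enters $\mathcal S$ is $\eta$-locked.*

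*Proof.* Every sequence of feedbacks and data $f\in\mathcal S$ has a subsequence along which $\mathsf s(f)$ converges. By Lemma 3.8, the conclusions of Lemma 3.4, with $\mathsf s(f)$ in place of $s$, therefore hold uniformly in $f\in\mathcal S$ and in the feedback. At $t=\tau$ they give $\Pi f\in\mathcal U_\rho$ for large $\delta$. The set $\mathcal B$ is invariant, so the first assertion follows.

Decrease $\rho$ so that $|\mathsf s-\tau|\le\eta$ on $\mathcal U_\rho$. For $j\ge1$, put

$$
t_j=-\tau+\sum_{i=0}^{j-1}\big(\mathsf s(\Pi^if)+\tau\big).
$$

Then $t_{j+1}-t_j=\mathsf s(\Pi^jf)+\tau$ is within $\eta$ of $T_*$. The uniform convergence above, applied to the datum $\Pi^{j-1}f$, gives the required approximation after $t_j$. ∎

*Proof of Theorem 1.1.* For large $\delta$, the set $\mathcal S$ contains $\max\{V(\tau),-C\}$ for a suitable fixed $C$. It is closed and convex in $X$, and bounded in $L^\infty$. By Lemma 3.3 and Theorem 3.9, $\Pi:\mathcal S\to\mathcal S$ is continuous and has relatively compact image. Schauder's theorem gives a fixed point $f$.

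The solution starting from $f$ is $\eta$-locked and has period $\mathsf s(f)+\tau$. Since $f=\Pi f\in\mathcal U_\rho$, this period is within $\eta$ of $T_*$. It is the least period. Indeed, by Lemma 3.4, $v_x(\mathsf s(f)+t,0)$ is strictly decreasing on $[T_*/8,7T_*/8]$, and this interval is longer than half the period.

Finally, $u$ takes negative values. If $u\le0$ at all times, the comparison used in (3.7) and periodicity would give $v\le0$. This is impossible because $f\ge\beta x$ near $0$. So $u$ vanishes at some time. Taking this time as the origin, we obtain a periodic solution of (1.1)–(1.2) with $T=0$ and $y_0\in H_0^1(0,1)$. ∎

## 4. Application to the waiting time

We now prove Theorem 1.2, treating early and late switching in turn. Let $v^0$ be the uncontrolled solution with datum $v_0=y_0(1-\cdot)\in L^2(0,1)$. The Cole–Hopf formula reads

$$
v^0(t)=2\partial_x\log\Big(1+2\sum_{n\ge1}\alpha_ne^{-\lambda_nt}\cos n\pi x\Big),\qquad\alpha_n=\frac{\int_0^1\phi_{v_0}\cos n\pi x\,dx}{\int_0^1\phi_{v_0}\,dx}\in[-1,1].\tag{4.1}
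$$

### 4.1. Early switching

*Proof of Theorem 1.2(i)–(ii).* Let $m$ be the least index with $\alpha_m\ne0$, and set $c(y_0)=1/(5000m^2)$. If $y_0\le0$, then $\phi_{v_0}$ is nonincreasing and nonconstant, so $m=1$ and $\alpha_1>0$.

If the assertion fails, there is a sequence of solutions that are not $\eta$-locked, with $\delta\to\infty$ and $T\to\infty$, all satisfying the upper bound on $T$ in (i), or all satisfying that in (ii). Shift time so that the feedback starts at $0$. By (4.1),

$$
v(0)=2\partial_x\log(1+\nu g),\qquad\nu=2\alpha_me^{-\lambda_mT}\to0,
$$

where $g$ is even and $g\to\cos m\pi x$ in $C^\infty$. Since $|v(0,x)|\le C|\nu|x$ and $u(0)=0$, condition (3.5) holds.

It suffices to prove that the sequence bursts at $0$. Lemma 3.4 then gives $v(\tau)\in\mathcal S$, and Theorem 3.9 gives a contradiction.

For large $N$, case (i) gives $\lambda_mT\le N/200$, hence $|\nu|h\ge\varepsilon$. Case (ii) gives $\nu\ge a^2/\gamma$.

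**Step 1.** We treat case (i) with $\nu>0$.

By Lemma 2.1, $\underline v(t)\le v^0(T+t)$. Uniformly for $0\le t\le2h$, we have $v^0(T+t)/\nu\to-2m\pi\sin m\pi x$ in $C^2[0,1]$. Thus Lemma 3.2 gives

$$
\underline\sigma(t)\le-2\nu,\qquad\sigma(\underline v(t))\le-2\nu,\qquad0\le t\le2h.\tag{4.2}
$$

Lemma 3.7 applies with $\hat s=0$.

**Step 2.** We treat case (i) with $\nu<0$.

Put $\varphi=S(t)(1+\nu g)$, so that $\underline v=2\varphi_x/\varphi$, and let $q=\partial_x\big(S(t)g''/\varphi\big)$. By (2.3) and Lemma 2.1,

$$
\partial_t\underline v=2\nu q-(1+\nu g(1))\frac\Theta\varphi(V-\underline v)\le2\nu q.
$$

The functions $q$ vanish at $x=0$ and converge in $C^\infty([0,1]\times[0,\frac12])$. The limit has $x$-derivative $\lambda_m^2$ at $(t,x)=(0,0)$. Hence there is a fixed $t_1>0$ such that $\sigma_0(q(t))\ge1$ on $[0,t_1]$ for large $N$. As $G\ge0$, the slope of $\underline\sigma$ on this interval is at most $-|\nu|$.

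We have $\underline\sigma(0)=(2\lambda_m+o(1))|\nu|>0$. On the other hand, for each fixed $t\in(0,t_1]$,

$$
\underline\sigma(t)\to\partial_x(D_t0)(0)=-\frac{2\Theta(t,0)}{(S(t)1)(0)}<0.
$$

So $\underline\sigma$ has a zero $\hat s\to0$. Since $|\nu|h\ge\varepsilon$, Lemma 3.7 applies.

**Step 3.** We treat case (ii).

Here $\nu>0$, so (4.2) holds. Suppose that $B(1/a)$ is bounded along a subsequence. By (3.9),

$$
\sigma(v(t))\le-2\nu+Ca/\gamma\le-\nu,\qquad0\le t\le1/a.
$$

Then $u\ge\gamma\nu(1-e^{-at})\ge a^2/3$ on $[1/(2a),1/a]$, which contradicts Lemma 3.6. Thus $B(1/a)\to\infty$, and the sequence bursts at $0$. ∎

### 4.2. Late switching

We need a quantitative version of the local theorem of [17]. It is proved in the Appendix.

**Lemma 4.1.** *There is an absolute constant $C_1>0$ such that, for every $\delta$-feedback and with $A=a^{C_1}\gamma$,*

$$
\|f\|_X\le\frac1{8A^2}\quad\Longrightarrow\quad\|\Phi_tf\|_X\le2Ae^{-\delta t}\|f\|_X,\qquad\forall t\ge0.
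$$

*Proof of Theorem 1.2(iii).* By (4.1), $\|v^0(T)\|_X\le Ce^{-\pi^2T}$ for $T\ge1$, with $C$ independent of $y_0$. Decay that is uniform in the data is well known for this equation; see [1].

If $T\ge2\pi^{-2}\log\gamma+C\log a$ with $C$ large enough, then $\|v^0(T)\|_X\le1/(8A^2)$. Lemma 4.1 gives

$$
\|y(t)\|_{H^1}\le2\|v(t)\|_X\le\frac1{2A}e^{-\delta(t-T)}\le e^{-\delta(t-T)},\qquad\forall t\ge T.\qquad∎
$$

## Appendix: Two deferred proofs

**I. Proof of Lemma 3.3.** In this proof the constants may depend on the feedback. Write $v=xu+w$. Then

$$
w_t=w_{xx}+vv_x-x\dot u,
$$

with Dirichlet conditions, and $\dot u$ is given by (3.2). Apart from $w_{xx}$, the right side of the system for $(u,w)$ is Lipschitz on bounded sets from $\mathbb R\times H_0^1$ to $\mathbb R\times L^2$. By [8, Chapter 3], there is a unique maximal solution. It is classical for $t>0$, depends continuously on time and on the datum $f$, and exists as long as it stays bounded in $X$.

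The maximum principle gives $\|v(t)\|_\infty\le\max\{\|f\|_\infty,\sup_{[0,t]}|u|\}$, and (3.2) gives $|\dot u|\le C\|v\|_\infty$. Hence $\|v(t)\|_\infty\le e^{Ct}\|f\|_\infty$.

Test the equation for $w$ with $-w_{xx}$ and with $w$. On bounded time intervals this gives

$$
\frac{\mathrm d}{\mathrm dt}\|w_x\|_{L^2}^2\le C\big(1+\|w_x\|_{L^2}^2\big),\qquad\int\|w_x\|_{L^2}^2\,dt\le C,
$$

where $C$ depends on $f$ only through $\|f\|_\infty$. The first inequality proves global existence. Together, the two bound $\|w_x\|_{L^2}$ on $[t_1/2,1]$, uniformly for $f\in F$. Variation of constants then bounds $w(t)$, for $t_1\le t\le1$, in the domain of $(-\partial_x^2)^{3/4}$. This domain embeds compactly in $H_0^1$. ∎

**II. Proof of Lemma 4.1.** Let $\hat v_n=\int_0^1v\sin n\pi x\,dx$, $Z=(u,\hat v_1,\dots,\hat v_N)$ and $F=vv_x$. Then

$$
\dot u=-au-\sum_{n=1}^Nc_n\hat v_n,\qquad\frac{\mathrm d\hat v_n}{\mathrm dt}=-\lambda_n\hat v_n+b_nu+\hat F_n,
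$$

where $|b_n|=n\pi$ and $|c_n|=2a\gamma n\pi\big|\int_0^1H\cos n\pi x\,dx\big|\le2\pi na\gamma$. Let $\mathsf M$ be the matrix of this system. Its characteristic polynomial is $P$. The solution of $(z-\mathsf M)\xi=g$ is therefore

$$
\xi_0=\frac{Q(z)}{P(z)}\Big(g_0-\sum_{n=1}^N\frac{c_ng_n}{z+\lambda_n}\Big),\qquad\xi_n=\frac{g_n+b_n\xi_0}{z+\lambda_n}.
$$

Choose $\beta\in[\delta+1,\delta+3]$ at distance at least $1$ from every $\lambda_n$. The boundary of $\{\operatorname{Re}z\le-\beta,\ |z|\le4a\}$ encloses the spectrum of $\mathsf M$. On this contour $|z+\lambda_n|\ge1$ and $|z+\mu_0|\ge1$. For $1\le n\le N$,

$$
\Big|\frac{z+\lambda_n}{z+\mu_n}\Big|\le\frac{\delta+3}{\delta-3}\ \text{ on the segment},\qquad\Big|\frac{z+\lambda_n}{z+\mu_n}\Big|\le1+\frac{\mu_n}a\ \text{ on the arc}.
$$

Thus $|Q/P|\le C$ on the contour. Cauchy's formula and $a\ge N^3\ge8$ give

$$
\|e^{t\mathsf M}\|+\|\mathsf Me^{t\mathsf M}\|\le a^C\gamma\,e^{-(\delta+1)t}.
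$$

Put $\mathcal M(t)=\sup_{0\le r\le t}e^{\delta r}\|v(r)\|_X$. We have $\|F\|_{L^2}\le\|v\|_X^2$, and $\dot u$ is the first component of $\mathsf MZ$. Variation of constants therefore yields

$$
|Z(t)|+|\dot u(t)|\le a^C\gamma\,e^{-\delta t}\big(\mathcal M(0)+\mathcal M(t)^2\big).
$$

Let $w^\perp$ be the projection of $v-xu$ on the sine modes $n>N$. Since $\lambda_{N+1}>2\delta$,

$$
\frac{\mathrm d}{\mathrm dt}\|w_x^\perp\|_{L^2}^2\le-\frac32\|w_{xx}^\perp\|_{L^2}^2+2\|F-x\dot u\|_{L^2}^2\le-3\delta\|w_x^\perp\|_{L^2}^2+2\|F-x\dot u\|_{L^2}^2.
$$

Also $\|v\|_X\le CN|Z|+\|w_x^\perp\|_{L^2}$. Combining these estimates, we obtain

$$
\mathcal M(t)\le A\big(\mathcal M(0)+\mathcal M(t)^2\big),\qquad A=a^{C_1}\gamma,
$$

for an absolute $C_1$. If $\mathcal M(0)\le1/(8A^2)$, then $\mathcal M(t)\le2A\mathcal M(0)$ implies $\mathcal M(t)\le\frac32A\mathcal M(0)$. By continuity, the former bound holds for all $t$. ∎

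## References

[1] J.-M. Coron, Some open problems on the control of nonlinear partial differential equations, in *Perspectives in Nonlinear Partial Differential Equations*, Contemp. Math. 446, AMS, 2007.

[2] J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, *Arch. Ration. Mech. Anal.* 225 (2017).

[3] J.-M. Coron, E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, *SIAM J. Control Optim.* 43 (2004).

[4] A. T. Fuller, In-the-large stability of relay and saturating control systems with linear controllers, *Internat. J. Control* 10 (1969).

[5] S. Guerrero, O. Yu. Imanuvilov, Remarks on global controllability for the Burgers equation with two control forces, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24 (2007).

[6] P. Gurevich, S. Tikhomirov, Symmetric periodic solutions of parabolic problems with hysteresis, arXiv:1010.4064.

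[7] G. H. Hardy, E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press.

[8] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, 1981.

[9] Ö. Imamoḡlu, J. Jermann, Á. Tóth, Estimates on the zeros of $E_2$, *Abh. Math. Semin. Univ. Hambg.* 84 (2014).

[10] E. Hopf, The partial differential equation $u_t+uu_x=\mu u_{xx}$, *Comm. Pure Appl. Math.* 3 (1950). (The transformation used in Section 2.3.)

[11] I. Karafyllis, M. Krstic, Global stabilization of a class of nonlinear reaction-diffusion PDEs by boundary feedback, arXiv:1903.10449.

[12] S. Karlin, J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959).

[13] H. J. Sussmann, Y. Yang, On the stabilizability of multiple integrators by means of bounded feedback controls, *Proc. 30th IEEE Conference on Decision and Control*, 1991.

[14] H. J. Sussmann, P. V. Kokotović, The peaking phenomenon and the global stabilization of nonlinear systems, *IEEE Trans. Automat. Control* 36 (1991).

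[15] S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, *ESAIM Control Optim. Calc. Var.* 30 (2024).

[16] S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen–Cahn equation, arXiv:2607.03031.

[17] Y. Xiao, C. Zhang, Rapid boundary stabilization of 1D nonlinear parabolic equations, arXiv:2510.03740.
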